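# The cost of the horizon in Lipschitz policy search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many simulations are needed to select a nearly best policy from a given class when the dynamics is known. Policies are deterministic, policies and rewards are 1-Lipschitz, and the dynamics is $L$-Lipschitz with $L\ge2$, all in the maximum norm. Values are normalized to $[0,1]$, and the effective horizon is $H\ge2$. Suppose that actions are scalar and that the policy class has uniform covering numbers at most $(2/\epsilon)^d$. We show that, in state dimension $d_S$, the worst-case sample complexity for small regret $\epsilon$ is of order $dH\min\{d_S,\sqrt H\}\log L/\epsilon^2$. The lower bound holds for every method, even with noiseless linear dynamics. If the class instead has pseudodimension $d$, the answer is of order $dH\log L/\epsilon^2$ in every state dimension. Thus two complexity conditions that give the same worst-case rate in supervised learning can differ here by a factor of $\sqrt H$. We also give versions of these bounds for vector actions.

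## 1 Introduction

A common way to control a large Markov decision process (MDP) is to fix a class $\Pi$ of policies, run them on a shared set of simulated scenarios, and keep the one that does best. A policy is applied again and again along a trajectory. The number of scenarios required therefore depends on how fast the complexity of $\Pi$ grows under composition with the dynamics. Throughout, $H=1/(1-\gamma)$ is the effective horizon for the discount factor $\gamma\ge1/2$, and values are scaled to lie in $[0,1]$.

Bartlett and Tewari [2] proved that about $d\tau H/\epsilon^2$ scenarios suffice, up to factors of $\log(1/\epsilon)$, if policies have $d$ real parameters and a simulation step takes $\tau$ arithmetic operations. For fixed $\tau$, this bound is linear in the horizon and does not involve the state dimension. They also gave minimax lower bounds showing that a small pseudodimension or fat-shattering dimension guarantees no vanishing regret bound by itself. In one of their examples, Lipschitz continuity fails at just one point. When it holds everywhere, Ng and Jordan [12] obtain a bound from pseudodimension that is polynomial in the horizon and the state dimension. This leaves a question: once Lipschitz continuity is restored, does a complexity condition on $\Pi$ alone give a bound as good as that of [2]?

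The answer depends on the condition. Suppose that the dynamics is $L$-Lipschitz with $L\ge2$, and that the reward and the deterministic policies are 1-Lipschitz. Let $d_S$ and $d_A$ be the state and action dimensions. If $\Pi$ has uniform covering numbers at most $(2/\epsilon)^d$, we prove that the worst-case sample complexity, for $\epsilon$ below a universal constant, is
$$
\Theta\left(\frac{dH\log L}{\epsilon^2}\,\min\bigl\{d_S,\sqrt{d_AH},H\bigr\}\right)
$$
(Theorems 1 and 3). With scalar actions and $d_S\ge\sqrt H$, this grows as $H^{3/2}$. Neither linearity in the horizon nor independence of the state dimension survives. If $\Pi$ has pseudodimension at most $d$, both are recovered: $O(dH\log(Ld_A)/\epsilon^2)$ scenarios suffice, and this is optimal when $d_S\ge d_A$ (Theorems 2 and 4).

Two of the three terms in the minimum come from familiar upper bound arguments. Covering one time step after another, in the manner of Haussler [7] and Ng and Jordan [12], gives the term $H$. Covering on a grid of states gives the term $d_S$. The middle term and the matching lower bound are, to our knowledge, new. For two actions, Kearns, Mansour and Ng [10] proved a bound in terms of VC dimension that is free of the state space. Joshi et al. [9] showed that the VC dimension of an iterated Boolean class grows at most linearly, and can grow that fast. Hanneke, Mehalel and Moran [6] realized essentially all rates between constant and linear. These upper bounds rely on each step producing one bit, whereas a real action can carry on the order of $H\log L$ relevant bits.

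Our upper bounds compute all the actions of a trajectory together, leading digits first, as in on-line arithmetic [14]. Theorem 1 processes this computation in blocks by table lookup, an idea reminiscent of the square-root speedup of Dymond and Tompa [4]. Theorem 2 uses a form of Sauer's lemma for partially adaptive queries, proved by extending the linear algebra proof of the usual lemma [13]. The lower bounds store information in the digits of the state, a device familiar from recurrent networks [11].

Section 2 gives the setting. Section 3 proves the two upper bounds, and Section 4 constructs policy classes that attain them.

## 2 Preliminaries

The state space is $S=\mathbb R^{d_S}$ and the action space is $A=[0,1]^{d_A}$. Both carry the maximum norm. A *problem* consists of a measurable simulator $g$, a noise distribution $\Xi$, a reward $r:S\to[0,1]$, a discount factor $\gamma\in[1/2,1)$, and a class $\Pi$ of policies $\pi:S\to A$. The state evolves by $s_{t+1}=g(s_t,a_t,\xi_t)$, with independent $\xi_t\sim\Xi$. The initial state has distribution $D$.

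A *scenario* is a sequence $z=(s_0,\xi_0,\xi_1,\dots)$. Let $s_t^\pi(z)$ be the state at time $t$ under $\pi$, and put
$$
f_{t,\pi}(z)=r(s^\pi_t(z)),\qquad \mathcal R_t=\{f_{t,\pi}:\pi\in\Pi\}.
$$
The value of $\pi$ and its estimate from independent scenarios $z_1,\dots,z_n$ are
$$
V(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E f_{t,\pi}(z),\qquad
\hat V(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\frac1n\sum_{i=1}^nf_{t,\pi}(z_i).
$$
Stopping the simulations after $T$ steps changes $\hat V$ by at most $\gamma^T$. The values in [2] omit the factor $1-\gamma$, so in those units our sample sizes are multiplied by $H^2$.

The regret of $\pi$ is $\mathrm{Reg}(\pi)=\sup_{\pi'\in\Pi}V(\pi')-V(\pi)$. A *method* is any rule, possibly randomized, that maps $n$ scenarios to a policy $\hat\pi\in\Pi$. As in the lower bounds of [2], it may depend on the whole problem but not on $D$. An $\epsilon'$-approximate maximizer is a policy whose estimate is within $\epsilon'$ of $\sup_\Pi\hat V$.

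**Assumption A.** *The reward and all policies in $\Pi$ are 1-Lipschitz. For some $L\ge2$ and all $s,s',a,a',\xi$,*
$$
\|g(s,a,\xi)-g(s',a',\xi)\|\le L\bigl(\|s-s'\|+\|a-a'\|\bigr).
$$

Larger Lipschitz constants for the policies and the reward can be absorbed into $L$ by rescaling the state. Write $s_t(z;a_0,\dots,a_{t-1})$ for the state produced by a given action sequence. Induction on $t$ gives
$$
\|s_t(z;a_0,\dots,a_{t-1})-s_t(z;a'_0,\dots,a'_{t-1})\|\le\sum_{u<t}L^{t-u}\|a_u-a'_u\|. \tag{1}
$$

Let $\mathcal F$ be a class of functions into $A$ or $[0,1]$. We write $\mathcal N(\epsilon,\mathcal F,\mu)$ for the least number of closed balls of radius $\epsilon$ that cover $\mathcal F$ in the distance $\int\|f-f'\|\,d\mu$. The centers may be any functions into the same set. We consider two complexity conditions, each with an integer parameter $d\ge1$.

**Assumption B.** *For every finitely supported probability measure $\mu$ on $S$ and every $\epsilon\in(0,1]$, we have $\mathcal N(\epsilon,\Pi,\mu)\le(2/\epsilon)^d$.*

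**Assumption C.** *The class $\Pi$ has pseudodimension at most $d$. That is, the Boolean functions $(s,i,y)\mapsto1[\pi(s)_i\ge y]$, for $\pi\in\Pi$, form a class of VC dimension at most $d$.*

For scalar actions, Assumption C implies Assumption B with $d$ multiplied by a constant [8].

We use the following form of the entropy integral bound [15, Thm. 2.14.1]. For a suitably measurable class $\mathcal F$ of $[0,1]$-valued functions,
$$
\mathbb E\sup_{f\in\mathcal F}\Bigl|\frac1n\sum_{i=1}^nf(z_i)-\mathbb Ef\Bigr|
\le\frac C{\sqrt n}\int_0^1\sqrt{1+\sup_Q\log\mathcal N(\epsilon^2,\mathcal F,Q)}\,d\epsilon, \tag{2}
$$
where $Q$ ranges over finitely supported probability measures. The radius $\epsilon^2$ appears because an $L_1$ cover of that radius is an $L_2$ cover of radius $\epsilon$. Under Assumption A, $\Pi$ is separable for locally uniform convergence and $f_{t,\pi}(z)$ is continuous in $\pi$. Our suprema can therefore be taken over a countable subclass, which settles measurability.

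The letter $C$ and the notation $O(\cdot)$ refer to universal constants, and $\log$ has base 2.

## 3 Regret Bounds for Lipschitz Policy Classes

For $T\ge1$, define
$$
\kappa_T=\min\bigl\{d_S,\sqrt{d_AT},T\bigr\}.
$$

**Theorem 1.** *Under Assumptions A and B, every $\epsilon'$-approximate maximizer $\pi_n$ of $\hat V$ satisfies*
$$
\mathbb E\,\mathrm{Reg}(\pi_n)\le2\,\mathbb E\sup_{\Pi}|\hat V-V|+\epsilon'\le C\sqrt{\frac{dH\kappa_H\log L}{n}}+\epsilon'.
$$

**Theorem 2.** *Under Assumptions A and C, every $\epsilon'$-approximate maximizer $\pi_n$ of $\hat V$ satisfies*
$$
\mathbb E\,\mathrm{Reg}(\pi_n)\le2\,\mathbb E\sup_{\Pi}|\hat V-V|+\epsilon'\le C\sqrt{\frac{dH\log(Ld_A)}{n}}+\epsilon'.
$$

Scalar policies computed from $d$ parameters by $\tau$ arithmetic operations and comparisons have pseudodimension $O(d\tau)$; see [5] and [1, Thm. 8.4]. For such policies, Theorem 2 gives the sample size $O(d\tau H\log L/\epsilon^2)$. So under Assumption A, a bound of the form proved in [2] holds however expensive the dynamics and the reward are to compute.

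Both proofs use the same way of computing a trajectory. Fix an integer $T\ge1$ and $\epsilon\in(0,1]$, and set
$$
\beta=\tfrac34,\qquad c=\lceil\log_{4/3}(4L)\rceil,\qquad J=cT+\lceil\log_{4/3}(2/\epsilon)\rceil,\qquad\eta=\beta^J/4 .
$$
Then $L\beta^c\le1/4$, $\eta\le(4L)^{-T}\epsilon/8$, and $T\le J=O(T\log L+\log(1/\epsilon))$.

For a scenario $z$, form a *table* with cells $(t,v)$, where $0\le t<T$ and $1\le v\le J$. The cell $(t,v)$ holds the $v$-th approximation $a_{t,v}$ to the action at time $t$. Put $a_{t,0}=0$ and, for $0\le t\le T$,
$$
x_{t,v}=s_t(z;a_{0,v},\dots,a_{t-1,v}).
$$
The cell receives an *answer* $b_{t,v}\in\{0,1\}^{d_A}$ and sets
$$
a_{t,v}=\mathrm{clip}\Bigl(a_{t,v-1}+\tfrac14\beta^{v-1-ct}(2b_{t,v}-\mathbf 1)\Bigr),
$$
where each coordinate is clipped to $[0,1]$. The answer is *valid for $\pi$* if there is a vector $y$ with $\|y-\pi(x_{t,v})\|\le\eta$ such that $(b_{t,v})_i=1[y_i\ge(a_{t,v-1})_i]$ for all $i$.

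Two features of the table will matter. The state $x_{t,v}$ depends only on $z$ and on the answers $b_{u,w}$ with $u<t$ and $w\le v$. The number $(a_{t,v-1})_i$ depends only on the bits $(b_{t,w})_i$ with $w<v$.

**Lemma 1.** *Under Assumption A, if all answers are valid for $\pi\in\Pi$, then $|r(x_{T,J})-f_{T,\pi}(z)|\le\epsilon/6$.*

*Proof.* Let $a_t^*=\pi(s_t^\pi(z))$. We show by induction on $t+v$ that $\|a_{t,v}-a_t^*\|\le\beta^{v-ct}$. For $v=0$, the right side is at least 1. For $v\ge1$, the induction hypothesis and (1) give
$$
\|x_{t,v}-s_t^\pi(z)\|\le\beta^{v-ct}\sum_{j\ge1}(L\beta^c)^j\le\beta^{v-ct}/3. \tag{3}
$$
Put $\Delta=\beta^{v-1-ct}$. The right side of (3) equals $\Delta/4$, and $\eta\le\Delta/4$. Hence the vector $y$ witnessing validity satisfies $\|y-a_t^*\|\le\Delta/2$.

If $(b_{t,v})_i=1$, then $(a_t^*-a_{t,v-1})_i\in[-\Delta/2,\Delta]$. Raising the approximation by $\Delta/4$ leaves an error of at most $3\Delta/4$. The other case is symmetric, and clipping cannot increase the error. This completes the induction.

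Now (3) also holds for $(t,v)=(T,J)$, where its right side is at most $\epsilon/6$. $\square$

*Proof of Theorem 1.* We first bound covering numbers in terms of the number of rounds in which a policy has to be consulted. We then show that few rounds suffice, and finally sum over time.

STEP 1. An *$(R,N)$-procedure* is a deterministic procedure that takes a scenario $z$ and works in $R$ rounds. In each round it lists $N$ states, chosen using $z$ and the earlier replies, and receives a reply in $A$ for each state. Lists may be padded with repetitions. It then outputs a number in $[0,1]$. We require that, for every $\pi\in\Pi$, the output be within $\epsilon/2$ of $f_{T,\pi}(z)$ whenever all replies are within $\eta$ of the corresponding values of $\pi$.

We claim that if such a procedure exists, then every finitely supported $Q$ satisfies
$$
\mathcal N(\epsilon,\mathcal R_T,Q)\le\Bigl(\frac{4RN}{\epsilon\eta}\Bigr)^{dR}. \tag{4}
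$$

Put $\eta'=\epsilon\eta/(2RN)$. We build a tree of depth $R$ whose vertices are sequences of functions from $S$ to $A$. Given $(h_1,\dots,h_{j-1})$, run the procedure with $h_i$ supplying the replies in round $i$. Let $\mu_j$ be the law of a uniformly chosen entry of the list in round $j$, when $z\sim Q$. The children of this vertex are obtained by appending the members of a smallest $\eta'$-cover of $\Pi$ for $\mu_j$. By Assumption B, there are at most $(2/\eta')^{dR}$ leaves. Each leaf determines an output function of $z$.

Given $\pi$, descend the tree, choosing each $h_j$ within $\eta'$ of $\pi$ in $L_1(\mu_j)$. By Markov's inequality, the $Q$-probability that some reply in round $j$ has error greater than $\eta$ is at most $N\eta'/\eta=\epsilon/(2R)$. So the output is within $\epsilon/2$ of $f_{T,\pi}$, except on a set of $Q$-measure at most $\epsilon/2$. This proves (4).

STEP 2. We give three procedures.

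*(a) One time step per round.* Simulate the trajectory, using the reply at the current state as the action. Here $R=T$ and $N=1$. Even if replies have error $2\eta$, the state errors satisfy $e_0=0$ and $e_{t+1}\le L(2e_t+2\eta)$. Thus $e_T\le2\eta(2L)^T\le\epsilon/4$. The logarithm of the bound (4) is $O(dTJ)$.

*(b) A single round.* By (1), every state reachable at a time $t<T$ is within $L^T$ of $s_t(z;0,\dots,0)$. List an $\eta$-net of these $T$ cubes, which needs at most $T\lceil L^T/\eta\rceil^{d_S}$ points. Then simulate as in (a), using the reply at a nearest net point. Policies are 1-Lipschitz, so this reply has error at most $2\eta$. The logarithm of (4) is $O(dd_SJ)$.

*(c) One antidiagonal of blocks per round.* Suppose $d_A\le T$, and let $p=\lceil\sqrt{d_AT}\,\rceil$, so that $p\le T\le J$. Split the range of $t$ into $p$ consecutive intervals of size at most $2T/p$. Split the range of $v$ into $p$ consecutive intervals of size at most $2J/p$. This divides the table into blocks indexed by $(i,j)\in\{1,\dots,p\}^2$. The number of answer bits in a block is at most
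$$
d_A\cdot\frac{2T}p\cdot\frac{2J}p\le4J .
$$

In round $q=1,\dots,2p-1$, we fill in all blocks with $i+j=q+1$. A cell in such a block depends only on cells of its own block and of blocks already filled in. For each of these blocks, each assignment of its answer bits, and each of its cells, list the resulting state $x_{t,v}$. The list has at most $N=p\cdot2^{4J}\cdot4J$ entries.

When the replies arrive, go through the cells of each block in order of increasing $t+v$. Whatever answers have been entered so far, the state $x_{t,v}$ is on the list. Obtain $b_{t,v}$ by comparing its reply with $a_{t,v-1}$. After the last round, output $r(x_{T,J})$.

If all replies are within $\eta$ of the values of $\pi$, then all answers are valid for $\pi$, and Lemma 1 gives the required accuracy. Here $R=2p-1$ and $\log(RN)=O(J)$. The logarithm of (4) is therefore $O(d\sqrt{d_AT}\,J)$.

If $d_A>T$, then $\sqrt{d_AT}>T$ and (c) is not needed. In all cases,
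$$
\log\mathcal N(\epsilon,\mathcal R_T,Q)\le Cd\kappa_TJ.
$$

STEP 3. Put $\Gamma=dH\kappa_H\log L$. We have $T\le(1+T/H)H$ and $\kappa_T\le(1+T/H)\kappa_H$. Hence
$$
\log\mathcal N(\epsilon,\mathcal R_T,Q)\le C\,\Gamma\,(1+T/H)^2\log(2/\epsilon). \tag{5}
$$
This also holds for $T=0$, since $\mathcal R_0$ contains a single function. Applying (2) to each $\mathcal R_T$ gives
$$
\mathbb E\sup_\Pi|\hat V-V|\le C\sqrt{\Gamma/n}\;(1-\gamma)\sum_{T\ge0}\gamma^T(1+T/H)=C(1+\gamma)\sqrt{\Gamma/n}.
$$
Finally, $\mathrm{Reg}(\pi_n)\le2\sup_\Pi|\hat V-V|+\epsilon'$ by the definition of $\pi_n$. $\square$

Theorem 2 needs a count of the ways in which the table can be filled in. A *query network* on a set $\mathcal X$ is a finite directed acyclic graph with a rule at each node. Write $u\prec v$ if there is a directed path of positive length from $u$ to $v$. The rule at $v$ maps bits $(y_u)_{u\prec v}$ to a point of $\mathcal X$. A function $f:\mathcal X\to\{0,1\}$ produces a *transcript* $(y_v)_v$ recursively: $y_v$ is the value of $f$ at the point chosen by $v$.

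**Lemma 2.** *Suppose a query network has in-degrees at most 2, at most $N$ sinks, and at most $h$ nodes on any directed path. Then a class of VC dimension at most $d$ produces at most $8^{dh}\sum_{j\le d}\binom Nj$ transcripts.*

Applying Sauer's lemma at each depth would introduce the logarithm of the width of the network into the exponent. The lemma avoids this loss.

*Proof.* Define the level of a node to be the number of nodes on a longest path ending there. Subdivide edges that skip levels, and extend each sink by a path up to level $h$. The added nodes query a fixed point, and their bits are ignored. This cannot reduce the number of transcripts. Every edge now rises one level, every node below level $h$ has an outgoing edge, and level $h$ has at most $N$ nodes.

For a set $U$ of nodes, let $U_{\le i}$ be its part on levels at most $i$, and let ${\downarrow}U$ be its downward closure under $\preceq$. Call $U$ *thin* if every $U_{\le i}$ has at most $d$ maximal elements.

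The monomials $y_U=\prod_{v\in U}y_v$ span the space of real functions on the set of transcripts. We show that the monomials of thin sets already span it.

Suppose $U$ is not thin. Choose $i$ such that the set $K$ of maximal elements of $U_{\le i}$ has more than $d$ members. Let $I={\downarrow}K={\downarrow}U_{\le i}$. Since $K$ is an antichain, an assignment $\sigma$ of bits to $I\setminus K$ determines the points queried at all nodes of $K$. By the VC bound, some pattern $e^\sigma\in\{0,1\}^K$ is not realized on these points. Therefore every transcript satisfies
$$
\sum_\sigma1\bigl[y|_{I\setminus K}=\sigma\bigr]\prod_{v\in K}(y_v-1+e^\sigma_v)=0 .
$$
The indicators are polynomials in the variables indexed by $I\setminus K$, and they sum to 1. So the identity expresses $y_K$ as a linear combination of monomials $y_Z$ with $Z\subseteq I$ and $K\not\subseteq Z$.

Multiply by $y_{U\setminus K}$ and use $y_v^2=y_v$. This expresses $y_U$ as a combination of monomials $y_{U'}$ with $U'=(U\setminus K)\cup Z$. For each such $U'$, there is $v\in K$ with $U'_{\le i}\subseteq I\setminus\{v\}$, and this last set is downward closed. Thus
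$$
{\downarrow}U'_{\le i}\subsetneq{\downarrow}U_{\le i},\qquad{\downarrow}U'_{\le j}\subseteq{\downarrow}U_{\le j}\quad(j>i).
$$
The vector $(|{\downarrow}U_{\le h}|,\dots,|{\downarrow}U_{\le1}|)$ has strictly decreased in lexicographic order. Repeated rewriting therefore terminates with thin sets. It follows that there are no more transcripts than thin sets.

It remains to count the thin sets $U$. Assign a directed path to each $u\in U$ as follows. If $u$ is maximal in $U$, take a path from $u$ to level $h$. Otherwise, choose $u'\in U$ of least level with $u\prec u'$, take a path from $u$ to $u'$, and delete its last node.

The path of $u$ meets level $i$ exactly when $u$ is a maximal element of $U_{\le i}$. So the set $W_i$ of level-$i$ nodes lying on these paths has at most $d$ elements. It contains all members of $U$ on level $i$. Moreover, for $i\ge2$, every node of $W_{i-1}$ has an edge into $W_i$.

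There are at most $\sum_{j\le d}\binom Nj$ choices of $W_h$. Given $W_i$, there are at most $2^{2d}$ choices of $W_{i-1}$, and at most $2^d$ choices of the part of $U$ on level $i$. Multiplying these numbers proves the lemma. $\square$

*Proof of Theorem 2.* We turn the table of a scenario into a query network for the Boolean class in Assumption C. The node $(t,v,i)$ queries the point $(x_{t,v},i,(a_{t,v-1})_i)$, and its bit is used as $(b_{t,v})_i$. The answers produced by $\pi$ are then valid for $\pi$.

For each cell, add a binary tree of depth at most $\lceil\log d_A\rceil$, directed from the leaves $(t,v,1),\dots,(t,v,d_A)$ to a root $o_{t,v}$. The added nodes query a fixed point, and their bits are ignored. If $d_A=1$, the root is the leaf itself. Give $(t,v,i)$ incoming edges from $(t,v-1,i)$ and $o_{t-1,v}$, when these exist.

By the two features of the table noted before Lemma 1, each query depends only on the bits of preceding nodes. The network has at most $J$ sinks. Its paths have at most
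$$
h=J+T(1+\lceil\log d_A\rceil)=O\bigl(T\log(Ld_A)+\log(1/\epsilon)\bigr)
$$
nodes.

Take the disjoint union of these networks for $N\ge d$ scenarios. By Lemma 2, $\Pi$ produces at most $(eNJ/d)^d8^{dh}$ transcripts. By Lemma 1, two policies with the same transcript have values of $f_{T,\pi}$ within $\epsilon/3$ of each other on all $N$ scenarios.

We pass to covering numbers by Dudley's sampling argument [3]. Suppose $M$ members of $\mathcal R_T$ are pairwise more than $\epsilon$ apart in $L_1(Q)$. Put $y=(\ln M)/d$. We show that $y=O(h)$, and may assume $y\ge1$.

Any two of these functions differ by more than $\epsilon/3$ with $Q$-probability at least $\epsilon/2$. Draw $N=\lceil4dy/\epsilon\rceil$ scenarios from $Q$. Since $\binom M2e^{-\epsilon N/2}<1$, some sample separates every pair in this way. The corresponding policies have $M$ distinct transcripts. As $d\le N\le5dy/\epsilon$, we obtain
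$$
y\le\ln(5eJ/\epsilon)+\ln y+h\ln8 .
$$
Using $\ln y\le y/2$ gives $y=O(h)$.

A maximal separated set is a cover, so $\log\mathcal N(\epsilon,\mathcal R_T,Q)=O(dh)$. Thus (5) holds with $\Gamma=dH\log(Ld_A)$, and Step 3 of the previous proof finishes the argument. $\square$

## 4 Two Policy Classes Attaining the Bounds

Both examples come from one construction. A policy writes a word into the state, one letter at a time. It reveals the next letter only near states that already contain the preceding letters. The dynamics magnifies what has been written until a Lipschitz reward can read it.

Let $\lambda=2^{\lfloor\log L\rfloor}$. The construction has the following parameters:

- positive integers $k$ and $w$ with $w\le d_A$ and $kw\le d_S$, for which we put $B=\lambda^k$ and $m=\lceil H/k\rceil$;
- an alphabet $\Sigma\subseteq(\{0,\dots,B\}^w)^k$, whose size is a power of two and at least 2;
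- an amplitude $\alpha\in(0,1]$.

Put
$$
M=dm\log|\Sigma|,\qquad T^*=4km+\lceil\log_\lambda(1/\alpha)\rceil .
$$

*Dynamics.* We use only $kw$ state coordinates and $w$ action coordinates. The dynamics sends the other state coordinates to zero, and the policies set the other action coordinates to zero. View the state as $k$ registers $y_0,\dots,y_{k-1}\in\mathbb R^w$. The dynamics is the noiseless linear map
$$
g\bigl((y_0,\dots,y_{k-1}),a\bigr)=\lambda\,(y_1,\dots,y_{k-1},y_0+a).
$$
It satisfies Assumption A because $\lambda\le L$. Let $P$ be the cyclic shift of registers appearing here, and let $E_j$ place a vector in register $j$. Then
$$
s_t=\lambda^tP^t\Bigl(s_0+\sum_{u<t}\lambda^{-u}E_{u\bmod k}\,a_u\Bigr). \tag{6}
$$

*Initial states.* There are $2M$ *labels* $(i,q,\sigma)$, where $1\le i\le d$, $1\le q\le m\log|\Sigma|$ and $\sigma\in\{0,1\}$. We call $i$ the *group* of the label. Assign to the labels distinct numbers $\nu\in\{8M,8M+4,\dots,16M-4\}$. The initial state of a label has first coordinate $\nu$ and all other coordinates zero.

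By (6), $\lambda^t\nu\le\|s_t\|\le\lambda^t(\nu+2)$ for any actions. Comparing these intervals shows that
$$
\text{states reached from different labels, or at different times, are at distance at least }2. \tag{7}
$$

*Words.* Let $\omega=(\omega_0,\dots,\omega_{m-1})\in\Sigma^m$, with letters $\omega_p=(\omega_{p,0},\dots,\omega_{p,k-1})$. To *play* $\omega$ is to take the action $(\alpha/B)\omega_{p,j}$ at time $4kp+j$, for $0\le p<m$ and $0\le j<k$, and the action 0 at all other times.

Suppose $\omega$ and $\omega'$ first differ in letter $p$, and both are played from the same initial state. Then
$$
\|s_t-s'_t\|\ge2\alpha\lambda^{t-4k(p+1)}\qquad\text{for }t\ge4k(p+1). \tag{8}
$$
To see this, choose $j$ with $\omega_{p,j}\ne\omega'_{p,j}$, and look at register $j$ inside the parentheses in (6). The difference there has norm at least
$$
\frac\alpha B\lambda^{-4kp-j}\Bigl(1-B\sum_{l\ge1}B^{-4l}\Bigr)\ge\frac\alpha{2B}\lambda^{-4kp-j}\ge\frac{\alpha B^2}2\lambda^{-4k(p+1)}.
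$$
Since $B\ge2$ and $P$ is an isometry, (8) follows.

*Policies.* Fix a group $i$, a prefix $u\in\Sigma^p$ with $0\le p<m$, and an index $0\le j<k$. Let $X_{i,u,j}$ be the set of states reached at time $4kp+j$ by playing a word that begins with $u$ from a label of group $i$. By (7) and (8), the sets for different triples are at distance at least $2\alpha$. Hence at most one of the functions
$$
\phi_{i,u,j}(s)=\bigl(1-\mathrm{dist}(s,X_{i,u,j})/\alpha\bigr)_+
$$
is nonzero at any state.

A policy is specified by $d$ words, $\theta=(\theta^1,\dots,\theta^d)\in(\Sigma^m)^d$. Writing $\theta^i_{<p}$ for the prefix of length $p$, set
$$
\pi_\theta(s)=\frac\alpha B\sum_{i=1}^d\sum_{p<m}\sum_{j<k}\theta^i_{p,j}\,\phi_{i,\theta^i_{<p},j}(s). \tag{9}
$$
Let $\Pi$ be the class of these policies. Each coordinate of (9) is a maximum of 1-Lipschitz functions with values in $[0,\alpha]$. So $\pi_\theta$ is a 1-Lipschitz map into $A$.

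From a label of group $i$, the policy $\pi_\theta$ plays $\theta^i$. This follows by induction on time. At time $4kp+j$, with $p<m$ and $j<k$, the state lies in $X_{i,\theta^i_{<p},j}$. At any other time, all the functions $\phi$ vanish by (7).

*Reward.* Identify $\Sigma^m$ with the bit strings of length $m\log|\Sigma|$. Let $Y$ consist of all states reached at a time $t\ge T^*$ by playing, from some label $(i,q,\sigma)$, a word whose $q$-th bit is $\sigma$. Put $r(s)=(1-\mathrm{dist}(s,Y))_+$, which is 1-Lipschitz.

By (8), distinct words played from the same label give states at least 2 apart at every time $t\ge T^*$. Together with (7), this shows that the value of $\pi_\theta$ from the label $(i,q,\sigma)$ is
$$
\gamma^{T^*}\,1\bigl[\text{the }q\text{-th bit of }\theta^i\text{ is }\sigma\bigr]. \tag{10}
$$

**Lemma 3.** *The problem just constructed satisfies Assumption A. If $T^*\le11H$, then for every $n\ge1$,*
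$$
\inf_{\hat\pi}\sup_D\mathbb E\,\mathrm{Reg}(\hat\pi)\ge4^{-13}\min\bigl\{1,\sqrt{M/n}\bigr\}.
$$

*Proof.* Assumption A was checked above. The rest is the usual Assouad argument. Identify $\theta$ with its $M$ bits, indexed by the pairs $(i,q)$. Let $\delta=\frac14\min\{1,\sqrt{M/n}\}$.

For $\zeta\in\{0,1\}^M$, let $D_\zeta$ choose $(i,q)$ uniformly, and then choose $\sigma=\zeta_{i,q}$ with probability $(1+\delta)/2$. By (10), the regret of $\pi_\theta$ is $\gamma^{T^*}\delta$ times the fraction of bits in which $\theta$ and $\zeta$ differ.

If $\zeta$ and $\zeta'$ differ in one bit, then
$$
\mathrm{KL}(D_\zeta^n\,\|\,D_{\zeta'}^n)=\frac{n\delta}M\ln\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}M\le\frac14 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniformly random $\zeta$, any method gets each bit wrong with probability at least $1/4$. Its expected regret is then at least $\gamma^{T^*}\delta/4$. Finally, $\gamma^H\ge1/4$ because $H\ge2$. $\square$

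### Example 1

Take
$$
w=\min\{d_A,d_S,\lfloor H\rfloor\},\qquad k=\Bigl\lfloor\min\bigl\{d_S/w,\sqrt{H/w}\bigr\}\Bigr\rfloor,
$$
$$
\Sigma=(\{1,\dots,B\}^w)^k,\qquad\alpha=\frac1{m|\Sigma|}.
$$

**Theorem 3.** *For all $d,d_S,d_A\ge1$, $L\ge2$ and $\gamma\in[1/2,1)$, this problem has noiseless linear dynamics and a finite policy class, and it satisfies Assumptions A and B. For every $n\ge1$,*
$$
\inf_{\hat\pi}\sup_D\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\frac1C\min\Bigl\{1,\sqrt{\frac{dH\kappa_H\log L}n}\Bigr\}.
$$

So no method improves on Theorem 1 by more than a constant factor, apart from the trivial bound of 1 on the regret.

To see where the exponent $3/2$ comes from, take $w=1$ and $\lambda=2$. In $O(k)$ steps, a policy writes $k$ bits into each of $k$ registers, so a letter holds $k^2$ bits. We keep the covering numbers small by writing at an amplitude of about $2^{-k^2}$. The dynamics then needs about $k^2$ further steps to make the word visible to the reward. This delay is paid only once for the whole word, so $k$ can be as large as $\sqrt H$. The word then has about $\sqrt H$ letters of $H$ bits each.

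*Proof.* We first check Assumption B. Fix $\mu$ and $\epsilon\in(0,1]$. If $\epsilon\ge\alpha$, one ball covers $\Pi$, so assume $\epsilon<\alpha$.

For a group $i$ and a prefix $u$ of length at most $m$, let $U_{i,u}$ be the set of states at which some $\phi_{i,u',j}$ is positive, where $u'$ equals or extends $u$. This set is empty when $u$ has length $m$. For prefixes of a fixed length, the sets $U_{i,u}$ are disjoint subsets of $U_{i,\emptyset}$. Put $\mu_i=\mu(U_{i,\emptyset})$, so that $\sum_i\mu_i\le1$.

Call $u$ *heavy for $i$* if $\mu(U_{i,u})>(\epsilon/\alpha)\mu_i$. There are at most $\alpha/\epsilon$ heavy prefixes of each length below $m$, and none of length $m$. For a word $\omega$, let $u_i(\omega)$ be its shortest prefix that is not heavy for $i$.

If $\mu_i=0$, then $u_i$ takes only one value. Otherwise the empty prefix is heavy, and $u_i(\omega)$ is a heavy prefix followed by one letter. In both cases, the number of values of $u_i$ is at most
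$$
m\cdot\frac\alpha\epsilon\cdot|\Sigma|=\frac1\epsilon .
$$

Suppose $u_i(\theta^i)=u_i(\tilde\theta^i)$ for every $i$. In (9), the terms with $p$ less than the length of this common prefix are the same for $\theta$ and $\tilde\theta$. The remaining terms of group $i$ vanish outside $U_{i,u_i(\theta^i)}$. Therefore
$$
\int\|\pi_\theta-\pi_{\tilde\theta}\|\,d\mu\le\alpha\sum_i\mu\bigl(U_{i,u_i(\theta^i)}\bigr)\le\epsilon .
$$
Choosing one policy for each tuple of prefixes gives $\mathcal N(\epsilon,\Pi,\mu)\le\epsilon^{-d}$.

It remains to estimate $T^*$ and $M$. The choice of parameters gives $k\ge1$, $kw\le d_S$, $k^2w\le H$ and $|\Sigma|=\lambda^{k^2w}$. Since $1+\log m\le m\le2H$,
$$
T^*\le4(H+k)+k^2w+\log m+1\le11H .
$$

Also, $kw\ge\frac12\min\{d_S,\sqrt{wH}\}$. If $w=d_A$, then $\sqrt{wH}\ge\kappa_H$. Otherwise $w$ is $d_S$ or $\lfloor H\rfloor$, and $\sqrt{wH}\ge w\ge\kappa_H/2$. Hence $kw\ge\kappa_H/4$, and
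$$
M=dmk^2w\log\lambda\ge dH\,kw\log\lambda\ge\tfrac18\,dH\kappa_H\log L .
$$
Lemma 3 completes the proof. $\square$

### Example 2

Take $k=1$ and $\alpha=1$. Let $w$ be the largest power of two not exceeding $\min\{d_A,d_S\}$. Let $\Sigma$ consist of the vectors in $\{0,\dots,\lambda\}^w$ with exactly one nonzero entry, so that $|\Sigma|=w\lambda$. This example is close in spirit to the linear lower bounds in [9, 11]. Its purpose is to show that Theorem 2 is sharp when $d_S\ge d_A$.

**Theorem 4.** *For all $d,d_S,d_A\ge1$, $L\ge2$ and $\gamma\in[1/2,1)$, this problem has noiseless linear dynamics and a finite policy class, and it satisfies Assumptions A and C. For every $n\ge1$,*
$$
\inf_{\hat\pi}\sup_D\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\frac1C\min\Bigl\{1,\sqrt{\frac{dH\log(L\min\{d_A,d_S\})}n}\Bigr\}.
$$

*Proof.* For a state $s$, a coordinate $l$ and a threshold $y$, consider the set $\{\theta:\pi_\theta(s)_l\ge y\}$. Suppose it is neither empty nor the whole parameter set. Then $y>0$, and exactly one function $\phi_{i,u,0}$ is positive at $s$. For some $y'>0$, the set is
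$$
\{\theta:\theta^i\text{ begins with }u,\text{ and entry }l\text{ of its next letter is at least }y'\}.
$$

Two such sets with the same group $i$ are nested or disjoint:

- If neither prefix extends the other, the sets are disjoint.
- If one prefix properly extends the other, it fixes the letter tested after the shorter prefix. Its set is then contained in the other set or disjoint from it.
- If the prefixes are equal and the same entry is tested, the sets are nested.
- If the prefixes are equal and different entries are tested, the sets are disjoint, because a letter has only one nonzero entry.

Among any $d+1$ triples $(s,l,y)$ giving nontrivial sets, two have the same group, and those two cannot be shattered. So Assumption C holds.

Finally, $T^*=4\lceil H\rceil\le11H$. Since $w\lambda\ge2$ and $4w\lambda\ge L\min\{d_A,d_S\}$,
$$
M=d\lceil H\rceil\log(w\lambda)\ge\tfrac13\,dH\log\bigl(L\min\{d_A,d_S\}\bigr).
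$$
Now apply Lemma 3. $\square$
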